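\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Random Weights of Mizohata--Takeuchi Type]{Random Weights of Mizohata--Takeuchi Type:\\ Loss-Free Estimates and a Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $E$ be the extension operator of a smooth compact hypersurface $\Sigma\subseteq\R^d$ with surface measure $\sigma$. Form a weight $w$ from a boundedly overlapping cover of $B_R$ by unit balls, keeping each ball independently with probability $c/R$. Mulherkar showed that the best constant in $\int|Eg|^2w\le\Lambda(w)\int|g|^2d\sigma$ is typically $O_\epsilon(R^\epsilon)$. We show that if $|\widehat\sigma(x)|\lesssim(\log|x|)^{-a}$ with $0\le a\le1$, then $\Lambda(w)\lesssim1+(\log R)^{1-a}/\log\log R$ with high probability, and that for each $a$ some hypersurface attains this bound. For the sphere and the paraboloid, $\Lambda(w)$ is therefore typically bounded, although the tube occupancy of $w$ tends to infinity. When $\widehat\sigma(x)=o(1/\log|x|)$ and the balls are centered on a sufficiently fine cubic lattice, we prove that $\Lambda(w)$ converges in distribution. The limit is given by a variational problem for a nonlinear X-ray transform, and for small $c$ it is not a constant.
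\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$, and let $\Sigma$ be a smooth compact hypersurface in the unit ball of $\R^d$, possibly with smooth boundary. Write $\sigma$ for its surface measure and $Eg(x)=\int_\Sigma e^{2\pi i\omega\cdot x}g(\omega)\,d\sigma(\omega)$ for its extension operator. For a weight $w\ge0$ we study
\[
\Lambda(w):=\sup_{\|g\|_{L^2(\Sigma)}\le1}\int_{\R^d}|Eg(x)|^2w(x)\,dx .
\]
The \textit{Mizohata--Takeuchi conjecture} predicted that
\begin{equation}\label{mt}
\Lambda(w)\lesssim\sup_{T\in\mathbb T}w(T),
\end{equation}
where $\mathbb T$ is the family of $1$-neighborhoods of lines and $w(T)=\int_Tw$.

For convex $\Sigma$ of nonvanishing curvature and weights supported in $B_R$, Carbery, Iliopoulou and Wang \cite{CIW} proved \eqref{mt} with a loss of $R^{\frac{d-1}{d+1}+\epsilon}$. Some loss is necessary. Cairo \cite{Cairo} found a logarithmic counterexample, and Cairo and Zhang \cite{CZ} obtained a power loss for certain $C^k$ hypersurfaces. A power loss is now known for the sphere and the paraboloid as well \cite{CGKOZZ}.

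Typical weights behave much better. Carbery \cite{Carbery} used randomness to produce weights on $B_R$ with mass $R^{d-1}$ and tube occupancy $O(\log R)$. Mulherkar \cite{Mul} proved that random weights of this kind satisfy \eqref{mt} up to a factor $R^\epsilon$, and later adapted his method to decoupling \cite{Mul2}. We remove that factor and, under mild hypotheses, find the limiting distribution of $\Lambda(w)$.

\subsection{The Random Weight and the Main Results}

Let $\cX\subseteq B_{R+1}$ be a finite set such that the balls $B(x,1)$, $x\in\cX$, cover $B_R$ with overlap bounded independently of $R$. Fix $c>0$, and let $(\delta_x)_{x\in\cX}$ be independent Bernoulli variables with mean $\delta=c/R$. Put
\[
\Xi=\{x\in\cX:\delta_x=1\},\qquad w=\sum_{x\in\Xi}\one_{B(x,1)} .
\]

\begin{theorem}[{\cite[Theorems 6 and 9]{Mul}}]\label{mulherkar}
One has $\EE\Lambda(w)\lesssim_\epsilon R^\epsilon$. With probability at least $1/2$, one has $\Lambda(w)\lesssim_\epsilon R^\epsilon$, $\sup_Tw(T)\lesssim_\epsilon R^\epsilon$ and $\|w\|_1\sim R^{d-1}$.
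\end{theorem}

Our first result sharpens this statement for the same weights.

\begin{theorem}[Order of Magnitude]\label{order}
Let $0\le a\le1$ and suppose that
\begin{equation}\label{decay}
|\widehat\sigma(x)|\lesssim(\log(2+|x|))^{-a},
\end{equation}
which is no restriction when $a=0$. For every $N$ and all large $R$, the following hold with probability at least $1-R^{-N}$:
\begin{enumerate}
\item $\displaystyle\Lambda(w)\lesssim1+\frac{(\log R)^{1-a}}{\log\log R}$;
\item $\displaystyle\sup_{T\in\mathbb T}w(T)\sim\frac{\log R}{\log\log R}$;
\item $\|w\|_1\sim R^{d-1}$.
\end{enumerate}
The implicit constants depend only on $\Sigma$, $a$, $c$, $N$ and the overlap. For each $a$ there is a convex $\Sigma$ satisfying \eqref{decay} for which the inequality in item 1 can be reversed, with the same probability.
\end{theorem}

So for every $\Sigma$ the random weight satisfies \eqref{mt} with no loss. If $\Sigma$ has nonvanishing Gaussian curvature, or more generally is of finite type, then $\widehat\sigma$ has power decay.\footnote{See \cite[Chapter VIII]{Stein}. A boundary is handled by cutting off at distance $|x|^{-\epsilon}$ from it.} In that case $\Lambda(w)\sim1$. Up to a constant, the $R^{d-1}$ random balls then cost no more than one ball, and \eqref{mt} holds with a \textit{gain} of $\log R/\log\log R$.

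\begin{remark}
Items 2 and 3 are standard occupancy estimates. The case $a=0$ of item 1 can also be deduced from the matrix Chernoff inequality \cite[Theorem 7.2.1]{Tropp}. Applied to the individual balls, that inequality does not distinguish a sphere from a flat disc, for which $\log R/\log\log R$ is the true order.
\end{remark}

Once $\Lambda(w)$ is bounded, one can ask for its value. This depends on the cover, so we now take
\begin{equation}\label{lattice}
\cX=h\Z^d\cap B_R,\qquad 0<h<1/d\ \text{ fixed},\qquad \rho:=ch^{-d}.
\end{equation}
The answer involves two objects. The first describes the collective effect of all the balls. Let $\nu(\omega)$ be a unit normal to $\Sigma$, let $\cK=L^2(B_1)$, and let $\phi_\omega\in\cK$ be the function $\phi_\omega(\xi)=e^{2\pi i\omega\cdot\xi}$. For $\psi\in C(\Sigma)$ let $K[\psi]$ be the operator on $\cK$ with kernel $E\psi(\xi-\xi')$. For $\gamma\in C(\Sigma\times B_1)$ write $\gamma_y=\gamma(\cdot,y)$. If $\sup_y\|K[\gamma_y]\|<1$, define the nonlinear X-ray transform
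\[
\Theta[\gamma](\omega,y)=\rho\int_{(y+\R\nu(\omega))\cap B_1}\ip{(1-K[\gamma_{y'}])^{-1}\phi_\omega}{\phi_\omega}\,d\ell(y'),
\]
where $d\ell$ is length. We call such a $\gamma$ a \textit{$\lambda$-barrier} if
\[
\gamma>0\quad\text{and}\quad\frac1\gamma+\Theta[\gamma]\le\lambda\quad\text{on }\Sigma\times B_1 .
\]

The second object counts exceptional clusters of balls. For finite $F\subseteq\R^d$ and $\psi\ge0$ put
\[
\Lambda(F,\psi)=\sup_{\|g\|_{L^2(\Sigma)}\le1}\ \sum_{x\in F}\int_{B(x,1)}|E(\psi^{1/2}g)|^2 .
\]
This is increasing in $F$ and in $\psi$, and is invariant under translations of $F$. Let $\cF$ be the family of $d$-element subsets of $h\Z^d$ whose lexicographically first point is $0$, and set
\[
\cI(\gamma)=\Big(\frac ch\Big)^d\sum_{F\in\cF}\big|\{y\in B_1:\Lambda(F,\gamma_y)>1\}\big|\in[0,\infty].
\]
Finally let $q=2\rho|B_1|$ and $b_j=\sup\{\Lambda(F,1):F\subseteq h\Z^d,\ |F|=j\}$.

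\begin{theorem}[Limit Law]\label{limit}
Suppose that $\widehat\sigma(x)=o(1/\log|x|)$ as $|x|\to\infty$, and that $\cX$ is given by \eqref{lattice}. Let
\[
\Phi(\lambda)=\sup\{e^{-\cI(\gamma)}:\gamma\text{ is a $\lambda$-barrier}\},\qquad\sup\emptyset:=0 .
\]
Then, at every continuity point of the nondecreasing function $\Phi$,
\[
\lim_{R\to\infty}\PP(\Lambda(w)\le\lambda)=\Phi(\lambda).
\]
Moreover:
\begin{enumerate}
\item $\Phi(\lambda)=0$ for $\lambda<\max(q,b_{d-1})$, and $\Phi(\lambda)=1$ for $\lambda\ge(\sqrt q+\sqrt{b_d})^2$.
\item If $c$ is small enough in terms of $\Sigma$ and $h$, then $0<\Phi<1$ on an open interval. In particular $\Lambda(w)$ does not concentrate at a single value.
\end{enumerate}
\end{theorem}

Clusters of exactly $d$ balls appear because the expected number of selected translates of a fixed $k$-point pattern is about $R^{d-k}$. Patterns with $k<d$ occur throughout $B_R$, and those with $k>d$ do not occur. A pattern with $k=d$ occurs a Poisson number of times.

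\subsection{Preparation for the Main Theorems}

Most of the work lies in three propositions.

\begin{proposition}\label{proporder}
Under \eqref{decay}, item 1 of Theorem \ref{order} holds with probability $1-O(R^{-N})$ for every $N$.
\end{proposition}

Since $\Lambda(w)\lesssim R$ for every outcome, the same bound holds for $\EE\Lambda(w)$.

\begin{proposition}\label{propupper}
In the setting of Theorem \ref{limit}, if $\gamma$ is a $\lambda$-barrier and $\epsilon>0$, then $\liminf_{R\to\infty}\PP(\Lambda(w)\le\lambda+\epsilon)\ge e^{-\cI(\gamma)}$.
\end{proposition}

\begin{proposition}\label{proplower}
In the setting of Theorem \ref{limit}, if $0<\lambda_0<\lambda$, then $\limsup_{R\to\infty}\PP(\Lambda(w)\le\lambda_0)\le\Phi(\lambda)$.
\end{proposition}

\subsection{Random Operators and Ideas Behind the Proof}

The proof of Theorem \ref{mulherkar} uses metric entropy. So do the related estimates for random potentials due to Bourgain \cite{Bourgain} and to Cuenin and Merz \cite{CM}. We instead view $\Lambda(w)$ as the norm of a sum of independent positive operators, and let this sum act on vector-valued polynomials of low degree in the random variables. For Gaussian matrices this method is developed by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}. Lemma \ref{lowdegree} is the form of it that we need, and we claim no novelty for the method.

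The lemma reduces matters to about $\log R$ summands at a time. We take as summands the contributions of separated cubes whose side is a small power of $R$. Each cube contains few selected balls, and Fourier decay makes different cubes almost orthogonal, as in Tao's $\epsilon$-removal argument \cite{Tao}.

To get the exact constant, we turn a barrier into an approximate resolvent and use it as a weight in the Cauchy--Schwarz inequality. The expression $1/\gamma+\Theta[\gamma]$ is an analogue of the one in Lehner's formula for norms of free operators \cite{Lehner}. In the other direction we construct a barrier from the true resolvent, by a leave-one-out argument in the tradition of Marchenko and Pastur \cite{MP}. The condition $\Lambda(F,\gamma_y)>1$ is a Birman--Schwinger condition for a cluster near $Ry$ to create a large eigenvalue.

For the sphere in $\R^3$, the bulk spectrum of a closely related random matrix has been studied by approximate methods in physics \cite{SG}; see \cite{ACFV} for rigorous results in a denser regime.

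\subsection{Structure and Organization of the Paper}

\begin{itemize}
\item Sections \ref{secorder}, \ref{secupper} and \ref{seclower} prove Propositions \ref{proporder}, \ref{propupper} and \ref{proplower}.
\item Section \ref{secprob} completes the proofs of both theorems and treats Carbery's model.
\item The appendix states the classical probabilistic inequalities we use and proves three lemmas from Fourier analysis.
\end{itemize}

\noindent\textbf{Notation.}
\begin{itemize}
\item Balls are closed, and $B_r=B(0,r)$. The parameter $R$ is always large. Implicit constants may depend on any quantity fixed independently of $R$.
\item For self-adjoint operators, $A\le B$ means that $B-A$ is positive semidefinite. A scalar, or a function on $\Sigma$, also denotes the corresponding multiplication operator.
\item $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. Inner products are linear in the first variable.
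\end{itemize}

\section{Proof of Proposition \ref{proporder}}\label{secorder}

Let $H=L^2(\Sigma)$, and define $V_x:H\to\cK$ by $V_xg(\xi)=Eg(x+\xi)$. If $U_x$ is multiplication by $e^{-2\pi i\omega\cdot x}$, then
\[
V_x^*=U_xV_0^*,\qquad V_0^*\varphi(\omega)=\ip{\varphi}{\phi_\omega}.
\]
The operator $V_0$ is Hilbert--Schmidt, and $V_0^*$ is bounded from $\cK$ to $C^1(\Sigma)$. For finite $F$ let $V_F=(V_x)_{x\in F}:H\to\cK^F$. Put $A_x=V_x^*V_x$, $A_F=V_F^*V_F=\sum_{x\in F}A_x$ and $M=A_\Xi$. Then
\[
\Lambda(w)=\|M\|,\qquad\Lambda(F,\psi)=\|V_F\psi V_F^*\|,\qquad K[\psi]=V_x\psi V_x^* .
\]

We record three elementary facts. First, the Agmon--H\"ormander inequality $\int_{B_R}|Eg|^2\lesssim R\|g\|_2^2$ (see the appendix of \cite{Mul}) and bounded overlap give
\begin{equation}\label{mean}
\|\EE M\|=\delta\|A_\cX\|\lesssim1,\qquad\|A_F\|_{\HS}\lesssim R^d\quad(F\subseteq\cX).
\end{equation}

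Second, $V_x\psi V_{x'}^*$ has kernel $E\psi(x-x'+\xi-\xi')$, so
\begin{equation}\label{block}
\|V_x\psi V_{x'}^*\|\lesssim\sup_{|u|\ge|x-x'|-2}|E\psi(u)| .
\end{equation}
If $F$ is a union of sets $F_i$ at mutual distances at least $r$, the Schur test then gives
\begin{equation}\label{schur}
\Big\|V_F\psi V_F^*-\bigoplus_iV_{F_i}\psi V_{F_i}^*\Big\|\lesssim|F|\sup_{|u|\ge r-2}|E\psi(u)| .
\end{equation}

Third, fix for the rest of the paper the scale $L=R^{1/(2d^2)}$. A union bound shows that
\begin{equation}\label{cluster}
\PP(\Xi\text{ contains $k+1$ points forming a set of diameter}\le dL)\lesssim_kR^{d-1}(L^d/R)^k .
\end{equation}
The right side is $R^{-1/2}$ when $k=d$, and is at most $R^{-N}$ when $k$ is large.

\begin{lemma}\label{lowdegree}
Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a finite product probability space. Let $X_i\ge0$ be a Hilbert--Schmidt operator on $H$ depending only on the $i$-th coordinate. Put $X=\sum_iX_i$, and let $p\ge1$ be an integer.
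\begin{enumerate}
\item[(a)] Let $Y_i,Z_i\ge0$ be bounded operators depending only on the $i$-th coordinate. Suppose that everywhere on $\Omega$, for all $u,v\in H$ and all index sets $J$ with $|J|\le p$,
\[
\ip{X_i(u+v)}{u+v}\le\ip{Y_iu}{u}+\ip{Z_iv}{v},\qquad\sum_i\EE Y_i+\sum_{i\in J}Z_i\le m .
\]
Then $\PP(\|X\|\ge t)\le t^{-2}(m/t)^{2p-2}\,\EE\|X\|_{\HS}^2$ for all $t>0$.
\item[(b)] Let $\mu,\kappa>0$. Suppose that $\EE X\le\mu$, and that $\sum_{i\in J}X_i\le\kappa$ everywhere whenever $|J|\le p$. Then $\PP(\|X\|\ge2\mu+3\kappa)\le\kappa^{-2}(\mu/\kappa)^{p-1}\,\EE\|X\|_{\HS}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Random operators act pointwise on $\cH=L^2(\Omega;H)$. Let $\EE_i$ be averaging in the $i$-th coordinate, and let $\Delta_i=1-\EE_i$. The ranges $\cH_J$ of the projections $\prod_{i\in J}\Delta_i\prod_{i\notin J}\EE_i$ form an orthogonal decomposition of $\cH$, the Hoeffding decomposition. Write $f=\sum_Jf_J$, call $|J|$ the degree, and let $P_j$ be the projection onto degrees at most $j$.

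The operator $X_i$ commutes with $\EE_k$ for $k\ne i$. Hence $\EE_iX_i\EE_i$ and $\Delta_iX_i\Delta_i$ preserve each $\cH_J$, while $\Delta_iX_i\EE_i$ raises the degree by one and $\EE_iX_i\Delta_i$ lowers it by one. In particular $XP_j=P_{j+1}XP_j$. The same commutation for $Z_i$ gives
\begin{equation}\label{number}
\sum_i\ip{Z_i\Delta_if}{\Delta_if}=\sum_J\Big\langle\sum_{i\in J}Z_if_J,f_J\Big\rangle .
\end{equation}
Since $\EE_if$ does not depend on the $i$-th coordinate,
\begin{equation}\label{vacuum}
\ip{Y_i\EE_if}{\EE_if}=\|(\EE Y_i)^{1/2}\EE_if\|^2\le\|(\EE Y_i)^{1/2}f\|^2=\sum_J\ip{(\EE Y_i)f_J}{f_J}.
\end{equation}

(a) Apply the hypothesis with $u=\EE_if$ and $v=\Delta_if$, and sum over $i$. By \eqref{number} and \eqref{vacuum} we get $\|P_pXP_p\|\le m$. For a constant vector $e$, the function $X^je$ has degree at most $j$, so $\|X^pe\|_\cH\le m^{p-1}\|Xe\|_\cH$. Summing the squares over an orthonormal basis of $H$ gives $\EE\operatorname{tr}X^{2p}\le m^{2p-2}\EE\|X\|_{\HS}^2$. Now use Markov's inequality.

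(b) Taking $Y_i=Z_i=2X_i$ above shows that $\|P_pXP_p\|\le m:=2\mu+2\kappa$. Let $j<p$ and $W_j=(P_{j+1}-P_j)XP_j$. If $f$ has degree at most $j$ and $f'$ has pure degree $j+1$, then by Cauchy--Schwarz, \eqref{number} and \eqref{vacuum},
\[
|\ip{Xf}{f'}|=\Big|\sum_i\ip{X_i\EE_if}{\Delta_if'}\Big|\le\sqrt{\mu\kappa}\,\|f\|\|f'\| .
\]
So $\|W_j\|\le\sqrt{\mu\kappa}$. Let $\Pi$ be the spectral projection of $X$ on $\cH$ for $[m+\kappa,\infty)$, which has finite rank. If $\|\cdot\|_*$ is either the operator norm or the Hilbert--Schmidt norm, then
\[
(m+\kappa)\|\Pi P_j\|_*\le\|\Pi XP_j\|_*\le m\|\Pi P_j\|_*+\|\Pi P_{j+1}\|\,\|W_j\|_* .
\]
Using the operator norm for $j=1,\dots,p-1$ gives $\|\Pi P_1\|^2\le(\mu/\kappa)^{p-1}$. Using the Hilbert--Schmidt norm for $j=0$ then gives
\[
\PP(\|X\|\ge m+\kappa)\le\EE\operatorname{tr}\one_{[m+\kappa,\infty)}(X)=\|\Pi P_0\|_{\HS}^2\le\kappa^{-2}(\mu/\kappa)^{p-1}\EE\|X\|_{\HS}^2 .\qedhere
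\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{proporder}]
Tile $\R^d$ by half-open cubes $Q$ of side $L$. By \eqref{cluster} we can fix $k$ so that, with probability $1-O(R^{-N})$, every cube has $|\Xi\cap Q|\le k$. Let $X_Q=A_{\Xi\cap Q}$ if $|\Xi\cap Q|\le k$, and $X_Q=0$ otherwise. These operators are independent, and $M=\sum_QX_Q$ on the event just described.

Split the cubes by parity into $2^d$ classes, so that cubes in one class are at least $L$ apart. It suffices to bound the sum $X$ over one class. If $J$ consists of at most $p$ cubes of this class, then \eqref{decay} and \eqref{schur} with $\psi=1$ give
\[
\Big\|\sum_{Q\in J}X_Q\Big\|\lesssim1+p(\log R)^{-a}.
\]
Take $p=\lceil C_1\log R\rceil$ if $a=1$, and $p=\lceil C_1\log R/\log\log R\rceil$ if $a<1$. By \eqref{mean}, Lemma \ref{lowdegree}(b) applies with a constant $\mu$ and with
\[
\kappa=C_2\Big(1+\frac{(\log R)^{1-a}}{\log\log R}\Big),
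\]
where $C_2\ge e\mu$ is large in terms of $C_1$. We have $\mu/\kappa\le1/e$ if $a=1$, and $\mu/\kappa\le(\log R)^{-(1-a)/2}$ if $a<1$. In both cases
\[
\PP(\|X\|\ge2\mu+3\kappa)\lesssim R^{2d}(\mu/\kappa)^{p-1}\le R^{-N}
\]
once $C_1$ is large enough.
\end{proof}

\section{Proof of Proposition \ref{propupper}}\label{secupper}

In this section and the next, the hypotheses of Theorem \ref{limit} are in force. For a compactly supported function $\Gamma$ from $\R^d$ to the bounded operators on $\cK$, define
\begin{equation}\label{defS}
S[\Gamma]=\delta\sum_{x\in h\Z^d}V_x^*\Gamma(x/R)V_x,\qquad
s[\Gamma](\omega,y)=\rho\int_\R\ip{\Gamma(y+r\nu(\omega))\phi_\omega}{\phi_\omega}\,dr .
\end{equation}
Lemmas \ref{symbol} and \ref{cutoff} in the appendix show that, on waves emanating from a point near $Ry$, the operator $S[\Gamma]$ acts like multiplication by $s[\Gamma]_y$. Note that $\Theta[\gamma]=s[\Gamma]$ for $\Gamma(y)=\one_{B_1}(y)(1-K[\gamma_y])^{-1}$.

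\begin{lemma}\label{finite}
Let $\gamma\in C(\Sigma\times B_1)$ be positive, with $\cI(\gamma)<\infty$. Then $\Lambda(F,\gamma_y)\le1$ for all $y\in B_1$ and all $F\subseteq h\Z^d$ with $|F|<d$. For each $\eta>0$, only finitely many $F\in\cF$ satisfy $\sup_y\Lambda(F,\gamma_y)\ge1+\eta$.
\end{lemma}

\begin{proof}
Suppose that $|F|<d$ and $\Lambda(F,\gamma_y)>1$ for some $y$. By continuity this holds on a set of $y$ of positive measure. Infinitely many members of $\cF$ contain a translate of $F$, so $\cI(\gamma)=\infty$. This proves the first claim.

A set $F\in\cF$ of diameter greater than $dr$ splits into two nonempty parts at distance at least $r$. By the first claim, \eqref{schur} and Lemma \ref{densities}, $\sup_y\Lambda(F,\gamma_y)\le1+o(1)$ as $r\to\infty$. This proves the second claim.
\end{proof}

Now let $\gamma$ be a $\lambda$-barrier. We may assume that $\cI(\gamma)<\infty$. Choose $0<\eta<1/4$ and an integer $n>d$ such that
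\begin{equation}\label{choice}
\frac n{n-d}(\lambda'+\eta)\le\lambda+\epsilon,\qquad\text{where }\lambda':=\frac\lambda{1-3\eta}+\eta .
\end{equation}

\medskip\noindent\textbf{Step 1: Good clusters.}
For nonempty $F\subseteq\cX$, let $y(F)$ be the lexicographically first point of $F$ divided by $R$. Call $F$ \textit{good} if $|F|\le d$ and $\Lambda(F,\gamma_{y(F)})\le1+\eta$. Let $\mathcal G$ be the event that every nonempty subset of $\Xi$ of diameter at most $dL$ is good. We claim that
\begin{equation}\label{goodevent}
\liminf_{R\to\infty}\PP(\mathcal G)\ge e^{-\cI(\gamma)} .
\end{equation}

By Lemma \ref{finite}, all sets of fewer than $d$ points are good. By \eqref{cluster}, sets of more than $d$ points affect $\PP(\mathcal G)$ by $O(R^{-1/2})$. A $d$-point set that is not good has the form $x+F$, where $F\in\cF$ and $x/R$ lies in the compact set $\{y:\Lambda(F,\gamma_y)\ge1+\eta\}$. Only finitely many of these compact sets are nonempty. Counting lattice points in them, we find that at most $\delta^{-d}(\cI(\gamma)+o(1))$ sets of $d$ points are not good. By Harris's inequality, the probability that $\Xi$ contains none of them is at least $(1-\delta^d)^{\delta^{-d}(\cI(\gamma)+o(1))}$. This proves \eqref{goodevent}.

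\medskip\noindent\textbf{Step 2: Separated cubes.}
Splitting by parity would now cost a constant factor, so we average over shifted grids instead. For $0\le j<n$ let $\mathcal Q_j$ be the family of cubes
\[
L\Big(k+\frac jn(1,\dots,1)+[0,1-\tfrac1n)^d\Big),\qquad k\in\Z^d .
\]
Cubes of one family are at least $L/n$ apart. Each coordinate of a point excludes that point from exactly one family, so every point is covered by at least $n-d$ families.

Write $F_Q=\Xi\cap Q$. Let $X_Q=A_{F_Q}$ if $F_Q$ is good, and $X_Q=0$ otherwise. On $\mathcal G$ we have $(n-d)M\le\sum_j\sum_{Q\in\mathcal Q_j}X_Q$. By \eqref{choice} and \eqref{goodevent}, it remains to show that for each fixed $j$,
\begin{equation}\label{goal}
\PP\Big(\Big\|\sum_{Q\in\mathcal Q_j}X_Q\Big\|\ge\lambda'+\eta\Big)\to0 .
\end{equation}

\medskip\noindent\textbf{Step 3: An approximate resolvent.}
Let $\Gamma(y)=(1-\eta)^{-1}\one_{B_1}(y)(1-K[\gamma_y])^{-1}$. Lemma \ref{cutoff}(a) provides a smooth compactly supported $\Gamma'\ge\Gamma$ with $s[\Gamma']\le s[\Gamma]+\eta$. Write $S=S[\Gamma']$ and $s=s[\Gamma']$.

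Since $\Theta[\gamma]\le\lambda$, we have $0\le s\le\lambda/(1-\eta)+\eta<\lambda'$ on $\Sigma\times\R^d$. By Lemma \ref{symbol}(a), the operator
\[
G=(\lambda'-S)^{-1}
\]
is therefore positive and uniformly bounded for large $R$. The function $\gamma'=(\lambda'-s)^{-1}$ is smooth. On $\Sigma\times B_1$ we have $\lambda'-s\ge(\lambda-\Theta[\gamma])/(1-3\eta)$, so the barrier inequality gives
\begin{equation}\label{gammaprime}
\gamma'\le(1-3\eta)\gamma .
\end{equation}
For $x\in\cX$, apply Lemma \ref{symbol}(b) to $u=\gamma'_{x/R}V_0^*\varphi$, $\varphi\in\cK$. This gives $(\lambda'-S)\gamma'_{x/R}V_x^*=V_x^*+O(R^{-1/4})$ in operator norm. Hence
\begin{equation}\label{parametrix}
GV_x^*=\gamma'_{x/R}V_x^*+O(R^{-1/4}).
\end{equation}

\medskip\noindent\textbf{Step 4: A weighted Cauchy--Schwarz inequality.}
For good $F$ define an operator on $\cK^F$ by
\[
D_F=(1-3\eta)V_F\gamma_{y(F)}V_F^*+\eta .
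\]
Then $\eta\le D_F\le1-\eta$. If $F=F_Q$ is good, put
\[
Y_Q=V_F^*(1-D_F)^{-1}V_F,\qquad Z_Q=V_F^*D_F^{-1}V_F .
\]
Otherwise put $Y_Q=Z_Q=0$. The row operator $((1-D_F)^{1/2},D_F^{1/2})$ is a contraction, so
\[
\ip{X_Q(u+v)}{u+v}\le\ip{Y_Qu}{u}+\ip{Z_Qv}{v}.
\]

We first bound $\sum_Q\EE Y_Q$. For a single point, $1-D_{\{x\}}\ge(1-\eta)(1-K[\gamma_{x/R}])$, and so $(1-D_{\{x\}})^{-1}\le\Gamma'(x/R)$. Also $\PP(F_Q=\{x\})\le\delta$. Thus the outcomes with $|F_Q|=1$ contribute at most $S$ in total. For the remaining outcomes we use $Y_Q\le\eta^{-1}A_{F_Q}$ and $\PP(x\in F_Q,\,|F_Q|\ge2)\lesssim\delta^2L^d$. By \eqref{mean},
\begin{equation}\label{Ybound}
\sum_{Q\in\mathcal Q_j}\EE Y_Q\le S+O(\delta L^d)=S+o(1).
\end{equation}

Next let $p=\lceil C_1\log R\rceil$, with $C_1$ fixed. Let $F$ be a union of at most $p$ good sets $F_i$ lying in distinct cubes of $\mathcal Q_j$. For $x\in F$ and $x'\in F_i$, \eqref{parametrix} and the smoothness of $\gamma'$ give
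\[
V_xGV_{x'}^*=V_x\gamma'_{y(F_i)}V_{x'}^*+O(R^{-1/4}).
\]
If $x\notin F_i$ then $|x-x'|\ge L/n$, and this block has norm $o(1/\log R)$ by \eqref{block} and Lemma \ref{densities}. Since $|F|\le dp$, the Schur test and \eqref{gammaprime} show that for large $R$, uniformly in $F$,
\[
V_FGV_F^*\le\bigoplus_iV_{F_i}\gamma'_{y(F_i)}V_{F_i}^*+o(1)\le\bigoplus_iD_{F_i}=:D .
\]
This says that $\|D^{-1/2}V_FG^{1/2}\|\le1$, or equivalently that $V_F^*D^{-1}V_F\le G^{-1}$. So for every outcome,
\begin{equation}\label{Zbound}
\sum_{Q\in J}Z_Q\le\lambda'-S\qquad(J\subseteq\mathcal Q_j,\ |J|\le p).
\end{equation}

When \eqref{Ybound} and \eqref{Zbound} are added, $S$ cancels. Lemma \ref{lowdegree}(a) therefore applies with $m=\lambda'+\eta/2$, and the probability in \eqref{goal} is
\[
\lesssim R^{2d}\Big(\frac{\lambda'+\eta/2}{\lambda'+\eta}\Big)^{2p-2}.
\]
This tends to zero if $C_1$ is large enough, which proves Proposition \ref{propupper}.\qed

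\section{Proof of Proposition \ref{proplower}}\label{seclower}

We have to produce a barrier. With $z=1/\lambda$, the case of equality in the barrier condition reads
\begin{equation}\label{dyson}
\gamma=z(1+\gamma\,\Theta[\gamma]).
\end{equation}
Integration over the chords $(y+\R\nu(\omega))\cap B_1$ is a bounded operator on the complex Banach space $C(\Sigma\times B_1)$, because their endpoints vary continuously. By the Neumann series, $\Theta$ is then a holomorphic map from the open set $\{\sup_y\|K[\gamma_y]\|<1\}$ into this space. The implicit function theorem gives, for small complex $z$, a unique small solution of \eqref{dyson}, and it is holomorphic in $z$:
\begin{equation}\label{series}
\gamma^z=\sum_{n\ge0}\mu_nz^{n+1},\qquad\mu_n\in C(\Sigma\times B_1),\quad\mu_0=1 .
\end{equation}
Since $\Theta[\bar\gamma]=\overline{\Theta[\gamma]}$, the function $\gamma^z$ is real for real $z$. We will show that the $\mu_n$ are local moments of $M$. The following lemma controls the variances.

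\begin{lemma}\label{fourth}
As $R\to\infty$, we have $\epsilon_R:=\sup_{\|g\|_2\le1}\delta\sum_{x\in\cX}\|V_xg\|^4\to0$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. By \eqref{block} there is $r$ such that $\|V_xV_{x'}^*\|\le\eta/2$ whenever $|x-x'|\ge r$. If $F$ is an $r$-separated set of points with $\|V_xg\|^2>\eta$, then
\[
\eta|F|\le\|V_FV_F^*\|\le\|A_0\|+\eta|F|/2 .
\]
So only $O_\eta(1)$ points $x\in\cX$ have $\|V_xg\|^2>\eta$. The other points contribute at most $\eta\|\EE M\|$ to the sum. Hence $\limsup\epsilon_R\lesssim\eta$.
\end{proof}

\begin{lemma}\label{moments}
Let $R\to\infty$ along a sequence, and let $x_R\in B_R$ satisfy $x_R/R\to y$. For all $u\in H$ and $n\ge0$,
\[
\ip{M^nU_{x_R}u}{U_{x_R}u}\to\int_\Sigma\mu_n(\omega,y)|u(\omega)|^2d\sigma(\omega)\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Fix $z\in(-z_0,0)$, where $z_0<1$ is small and independent of $R$. Then $\gamma^z<0$. Put
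\[
\Gamma(y)=\one_{B_1}(y)(1-K[\gamma^z_y])^{-1}\ge0,\qquad G=(z^{-1}-M)^{-1},\qquad G_0=(z^{-1}-S[\Gamma])^{-1}.
\]
Both resolvents are negative and have norm at most $|z|$. By Lemma \ref{cutoff}(b) and \eqref{dyson},
\begin{equation}\label{strong}
U_{x_R}^*G_0U_{x_R}\to(z^{-1}-\Theta[\gamma^z]_y)^{-1}=\gamma^z_y\quad\text{strongly.}
\end{equation}
This holds for every sequence as in the statement. Since $V_0$ is a compact operator and $B_1$ is a compact set, it follows that
\begin{equation}\label{localG0}
\max_{x\in\cX}\|V_xG_0V_x^*-K[\gamma^z_{x/R}]\|\to0 .
\end{equation}

\textit{The variance.} Let $G^{x,0}$ and $G^{x,1}$ be $G$ with $\delta_x$ set to $0$ and to $1$. The resolvent identity gives
\begin{equation}\label{leave}
G^{x,1}-G^{x,0}=G^{x,0}V_x^*V_xG^{x,1},\qquad V_xG^{x,1}=(1-V_xG^{x,0}V_x^*)^{-1}V_xG^{x,0}.
\end{equation}
The inverse here has norm at most $1$. For any function $f$ we also have
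\begin{equation}\label{swap}
(1-\delta)\,\EE f(G^{x,0})=\EE\,(1-\delta_x)f(G).
\end{equation}
The Efron--Stein inequality, \eqref{leave} and \eqref{swap} yield
\begin{equation}\label{variance}
\operatorname{Var}\ip{Gu}{v}\le\delta\,\EE\sum_{x\in\cX}\|V_xGu\|^2\|V_xGv\|^2\le\epsilon_R\|u\|^2\|v\|^2 .
\end{equation}
Take $u=V_x^*\varphi_i$ and $v=V_x^*\varphi_j$ for an orthonormal basis $(\varphi_i)$ of $\cK$, and sum. This gives $\EE\|V_x(G-\EE G)V_x^*\|_{\HS}^2\le\epsilon_R\|V_0\|_{\HS}^4$. Together with \eqref{localG0}, we get, uniformly in $x\in\cX$,
\begin{equation}\label{localG}
\big(\EE\|V_xGV_x^*-K[\gamma^z_{x/R}]\|^2\big)^{1/2}\le\|A_0\|\,\|\EE G-G_0\|+o(1).
\end{equation}

\textit{The mean.} We have $G-G_0=G_0(M-S[\Gamma])G$ and $\EE(\delta_xV_xG)=\delta\,\EE V_xG^{x,1}$. So by \eqref{leave} and \eqref{swap},
\[
\ip{(\EE G-G_0)u}{v}=\delta\sum_{x\in\cX}\EE\ip{\mathcal E_xV_xGu}{V_xG_0v},
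\]
where
\[
\mathcal E_x=\frac{1-\delta_x}{1-\delta}(1-V_xGV_x^*)^{-1}-(1-K[\gamma^z_{x/R}])^{-1}.
\]
The scalar factor is $1+O(\sqrt\delta)$ in $L^2(\PP)$, and $B\mapsto(1-B)^{-1}$ is $1$-Lipschitz on negative operators. Thus $(\EE\|\mathcal E_x\|^2)^{1/2}$ also obeys the bound \eqref{localG}. By Cauchy--Schwarz and the inequality $\delta\sum_x\|V_xg\|^2\le\|\EE M\|\|g\|^2$,
\[
\|\EE G-G_0\|\le z^2\|\EE M\|\big(\|A_0\|\,\|\EE G-G_0\|+o(1)\big).
\]
If $z_0$ is small, this forces $\|\EE G-G_0\|\to0$.

\textit{The moments.} By \eqref{strong} and \eqref{variance}, the function
\[
f_R(z)=\ip{z(1-zM)^{-1}U_{x_R}u}{U_{x_R}u}-\int_\Sigma\gamma^z_y|u|^2d\sigma
\]
tends to zero in probability for each $z\in(-z_0,0)$. By Proposition \ref{proporder} with $a=1$, there is $C_0$ such that $\PP(\|M\|\le C_0)\to1$. On that event $f_R$ is holomorphic and uniformly bounded on a fixed disc about $0$.

Realize the whole sequence on one probability space. Every subsequence has a further subsequence along which, almost surely, $\|M\|\le C_0$ eventually and $f_R(z)\to0$ for all rational $z\in(-z_0,0)$. By Vitali's theorem, all Taylor coefficients of $f_R$ tend to zero along it. The coefficient of $z^{n+1}$ gives the lemma.
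\end{proof}

\begin{proof}[Proof of Proposition \ref{proplower}]
Let $P=\limsup\PP(\|M\|\le\lambda_0)$. We may assume that $P>0$. Lemma \ref{moments} then implies that $0\le\int\mu_n(\cdot,y)|u|^2d\sigma\le\lambda_0^n\|u\|^2$ for all $u$ and $y$. By continuity,
\[
0\le\mu_n\le\lambda_0^n\quad\text{on }\Sigma\times B_1 .
\]
So the series \eqref{series} defines $\gamma^z$ on the whole disc $|z|<1/\lambda_0$, and $\gamma^z\ge z>0$ for positive $z$. We will show that
\begin{equation}\label{Pbound}
P\le e^{-\cI(\gamma^z)}\qquad(0<z<1/\lambda_0),
\end{equation}
and afterwards that $\gamma^{1/\lambda}$ is a $\lambda$-barrier.

Fix $0<z<1/\lambda_0$. Let $F\in\cF$, and let $C$ be a closed cube in the interior of $B_1$ on which $\Lambda(F,\gamma^z_y)>1$. We claim that
\begin{equation}\label{outlier}
\max_{x\in h\Z^d\cap RC}\PP\big(\|M\|\le\lambda_0\ \big|\ x+F\subseteq\Xi\big)\to0 .
\end{equation}
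It suffices to treat sequences with $x/R\to y\in C$. Since $\Xi$ misses $x+F$ with probability at least $1-d\delta$, the conditional probability is at most $\PP(\|M+A_{x+F}\|\le\lambda_0)+d\delta$.

Choose a unit vector $\varphi\in\cK^F$ and an integer $k$ such that $u=V_F^*\varphi$ satisfies
\[
\sum_{n\le k}z^{n+1}\int_\Sigma\mu_n(\cdot,y)|u|^2d\sigma>1 .
\]
If $\|M+A_{x+F}\|\le\lambda_0$, then $0\le M\le\lambda_0$ and $A_{x+F}\le z^{-1}-M$. The latter is equivalent to $V_{x+F}(z^{-1}-M)^{-1}V_{x+F}^*\le1$. Since $V_{x+F}^*\varphi=U_xu$, we obtain
\[
\sum_{n\le k}z^{n+1}\ip{M^nU_xu}{U_xu}\le1 .
\]
By Lemma \ref{moments}, the probability of this inequality tends to zero. This proves \eqref{outlier}.

Now take finitely many such pairs $(F,C)$, where cubes attached to the same $F$ are disjoint. Consider all the sets $x+F$ with $x\in h\Z^d\cap RC$. The expected number of them contained in $\Xi$ tends to $I_0=(c/h)^d\sum|C|$. By \eqref{outlier} and a union bound, the probability that $\|M\|\le\lambda_0$ while $\Xi$ contains one of them is $o(1)$.

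There are $O(R^d)$ intersecting pairs of these sets, and $\Xi$ contains a given pair with probability at most $\delta^{d+1}$. By Janson's inequality, $\Xi$ contains none of the sets with probability at most $e^{-I_0}+o(1)$. Hence $P\le e^{-I_0}$. Exhausting the open sets $\{|y|<1:\Lambda(F,\gamma^z_y)>1\}$ by cubes gives \eqref{Pbound}.

Since $P>0$, \eqref{Pbound} shows that $\cI(\gamma^t)<\infty$ for all $0<t<1/\lambda_0$. Lemma \ref{finite}, applied to a single point, gives $\sup_y\|K[\gamma^t_y]\|\le1$. For complex $z$ with $|z|<t$, the positivity of the $\mu_n$ gives $|\gamma^z|\le(|z|/t)\gamma^t$. Hence
\[
\|K[\gamma^z_y]\|=\big\|V_0(\gamma^t_y)^{1/2}(\gamma^z_y/\gamma^t_y)(\gamma^t_y)^{1/2}V_0^*\big\|\le|z|/t<1 .
\]
So $\Theta[\gamma^z]$ is defined and holomorphic on the disc $|z|<1/\lambda_0$, and \eqref{dyson} holds there by the identity theorem. Therefore $\gamma^{1/\lambda}$ is a $\lambda$-barrier, and \eqref{Pbound} gives $P\le\Phi(\lambda)$.
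\end{proof}

\section{Probabilistic Estimates}\label{secprob}

\subsection{Proof of Theorem \ref{order}}

Item 1 is Proposition \ref{proporder}, used with $N+1$ in place of $N$. Item 3 is Chernoff's bound for the binomial variable $|\Xi|$, whose mean is $\sim R^{d-1}$. Item 2 is contained in the next lemma.

\begin{lemma}\label{tubes}
For every $N$, with probability $1-O(R^{-N})$, every $T\in\mathbb T$ has $w(T)\lesssim\log R/\log\log R$, and some $T$ parallel to the $x_d$-axis has $w(T)\gtrsim\log R/\log\log R$.
\end{lemma}

\begin{proof}
Fix $R^{O(1)}$ lines such that the part of any line inside $B_{R+3}$ lies within distance $1$ of one of them. The centers of the balls meeting a given tube then lie within distance $3$ of one of the fixed lines. There are $O(R)$ such centers, so the probability that at least $k$ of them are selected is at most $(C/k)^k$. The upper bound follows on taking $k$ to be a large multiple of $\log R/\log\log R$.

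For the lower bound consider the lines $\{x'\}\times\R$ with $x'\in3\Z^{d-1}$ and $|x'|\le R/2$. There are $\gtrsim R$ of them. Since the balls cover $B_R$, each line has at least $n=\lceil R/2\rceil$ centers within distance $1$, and these sets of centers are disjoint. Each selected center among them contributes $\gtrsim1$ to the weight of the corresponding tube.

Let $k=\lfloor\log R/(4\log\log R)\rfloor$. For one line, at least $k$ of these centers are selected with probability at least
\[
\binom nk\delta^k(1-\delta)^n\gtrsim\Big(\frac c{2k}\Big)^k\ge R^{-1/2}.
\]
By independence, the probability that this fails for every line is at most $\exp(-c'R^{1/2})$, for some $c'>0$.
\end{proof}

It remains to give the examples. When $a=1$ the sphere will do, since $\Lambda(w)\ge\|A_0\|$ whenever $\Xi\ne\emptyset$. For $a<1$ take
\[
\Sigma=\{(\omega',f(\omega_1)):\omega'\in\R^{d-1},\ |\omega'|\le r_0\},
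\]
where $f=0$ if $a=0$, and $f(t)=\exp(-|t|^{-1/a})$ if $0<a<1$. Choose $r_0\le1/100$ so small that $f''\ge f$ and $|f'|\le1/2$ on $[-r_0,r_0]$. Then $\Sigma$ is smooth and convex.

To check \eqref{decay} for $a>0$, let $x_j$ be a coordinate of $x$ of largest modulus. If $j<d$, the first derivative test in $\omega_j$ gives $|\widehat\sigma(x)|\lesssim|x|^{-1}$. If $j=d$, the region $f(\omega_1)\le|x|^{-1/2}$ has measure $\lesssim(\log|x|)^{-a}$. Outside it, the second derivative of the phase in $\omega_1$ has size $\gtrsim|x|^{1/2}$, so van der Corput's lemma bounds the contribution by $O(|x|^{-1/4})$.

Let $T$ be the vertical tube given by Lemma \ref{tubes}, with axis $\{x_0'\}\times\R$. The cap $\theta=\{\omega\in\Sigma:\omega_d\le1/(100R)\}$ has $\sigma(\theta)\sim(\log R)^{-a}$. Take $g=\one_\theta e^{-2\pi i\omega'\cdot x_0'}$. On $T\cap B_{R+2}$ the phase in the integral defining $Eg$ has modulus less than $1$, so $|Eg|\ge\sigma(\theta)/2$ there. Hence
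\[
\Lambda(w)\gtrsim\sigma(\theta)\,w(T)\gtrsim\frac{(\log R)^{1-a}}{\log\log R}.
\]
This completes the proof of Theorem \ref{order}.\qed

\subsection{Proof of Theorem \ref{limit}}

For $\lambda>0$ and $\epsilon>0$, Propositions \ref{propupper} and \ref{proplower} give
\[
\Phi(\lambda-\epsilon)\le\liminf\PP(\Lambda(w)\le\lambda)\le\limsup\PP(\Lambda(w)\le\lambda)\le\Phi(\lambda+\epsilon).
\]
This proves the convergence, the case $\lambda\le0$ being trivial.

Every $\lambda$-barrier satisfies $\Theta[\gamma](\omega,0)\ge q$ and $\gamma\ge1/\lambda$. So there is no $\lambda$-barrier if $\lambda<q$. If $\lambda<b_{d-1}$, every $\lambda$-barrier has $\cI(\gamma)=\infty$ by Lemma \ref{finite}. In the other direction, for $b>b_1$ the constant $1/b$ has $\|K[1/b]\|=b_1/b$, so it is a $\lambda_b$-barrier with
\[
\lambda_b=b+\frac{qb}{b-b_1}.
\]
For $b=b_d+\sqrt{qb_d}$ we have $\cI(1/b)=0$ and $\lambda_b\le(\sqrt q+\sqrt{b_d})^2$. This proves item 1.

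For item 2, we first show by induction that $b_j>b_{j-1}$ and that $b_j$ is attained. Clearly $b_1$ is attained. Suppose that $b_{j-1}$ is attained at $F$, and let $g$ be a top eigenvector of $A_F$. The function $Eg$ is real analytic and nonzero, so it vanishes on no ball. Adding a point to $F$ therefore shows that $b_j>b_{j-1}$. By \eqref{schur}, sets $F'$ of $j$ points satisfy $\Lambda(F',1)\le b_{j-1}+o(1)$ as their diameter tends to infinity. So $b_j$ is attained.

Fix $b\in(b_{d-1},b_d)$, which does not depend on $c$. By the last estimate, only finitely many $F\in\cF$ have $\Lambda(F,1)>b$, so $\cI(1/b)<\infty$. For small $c$ we have $\lambda_b<b_d$. If $\lambda_b<\lambda<b_d$, then $\Phi(\lambda)\ge e^{-\cI(1/b)}>0$. On the other hand some $F\in\cF$ has $\Lambda(F,1)>\lambda$, so every $\lambda$-barrier has $\cI(\gamma)\ge(c/h)^d|B_1|$. Hence $\Phi(\lambda)<1$.\qed

\subsection{Comparison with Carbery's Model}

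In the model of \cite{Carbery}, as discussed in \cite[Section 4.2]{Mul}, the number of balls is fixed in advance. Draw $n=\lceil R^{d-1}\rceil$ centers uniformly from $\cX$, with or without replacement, and let $\widetilde w$ be the sum of the indicators of the corresponding balls.

\begin{proposition}
Under \eqref{decay}, item 1 of Theorem \ref{order} holds for $\widetilde w$ with probability $1-O(R^{-N})$ for every $N$.
\end{proposition}

\begin{proof}
The probability that some center is drawn $k$ or more times is $O_k(R^{d-k})$, so we fix $k\ge d+N$. Choose $c$ so that $\EE|\Xi|\ge2n$. Then $|\Xi|\ge n$ with probability $1-O(R^{-N})$. Conditionally on their sizes, both $\Xi$ and the set of drawn centers are uniformly distributed. They can therefore be coupled so that $\Xi$ contains all the drawn centers whenever $|\Xi|\ge n$. Outside the exceptional events $\widetilde w\le kw$, and Proposition \ref{proporder} applies.
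\end{proof}

\section{Appendix}

\subsection{Results from Probability}

Let $F_1,\dots,F_n$ be subsets of $\cX$, and let $p_0$ be the probability that $\Xi$ contains none of them. The inequalities of Harris and Janson \cite[Chapters 6 and 8]{AS} are, respectively, the lower and upper bounds in
\[
\prod_i(1-\delta^{|F_i|})\le p_0\le\exp\Big(-\sum_i\delta^{|F_i|}+\sum_{i\ne j,\ F_i\cap F_j\ne\emptyset}\delta^{|F_i\cup F_j|}\Big).
\]
Let $f$ be a complex function of $(\delta_x)$, and let $f^{x,i}$ denote $f$ with $\delta_x$ set to $i$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that
\[
\operatorname{Var}f\le\delta(1-\delta)\sum_x\EE|f^{x,1}-f^{x,0}|^2 .
\]

\subsection{Results from Fourier Analysis}

The hypotheses of Theorem \ref{limit} are assumed throughout.

\begin{lemma}\label{densities}
As $|x|\to\infty$, we have $E\psi(x)=o(1/\log|x|)$ uniformly over bounded subsets of $C^{d+2}(\Sigma)$, and $E\psi(x)\to0$ uniformly over compact subsets of $C(\Sigma)$.
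\end{lemma}

\begin{proof}
Extend $\psi$ to a function $\psi_1\in C^{d+2}(\R^d)$ of comparable norm, supported in $B_2$. Then $E\psi=\psi_1^\vee*E1$ and $|\psi_1^\vee(u)|\lesssim(1+|u|)^{-d-2}$. So $|E\psi(x)|\lesssim\sup_{|u|\ge|x|/2}|\widehat\sigma(u)|+|x|^{-2}$. The second claim follows by uniform approximation.
\end{proof}

The next lemma is a piece of standard semiclassical calculus for the operators \eqref{defS}. We prove it directly, since $\Sigma$ may have a boundary.

\begin{lemma}\label{symbol}
Let $\Gamma$ be smooth and compactly supported, and write $S=S[\Gamma]$ and $s=s[\Gamma]$. Then:
\begin{enumerate}
\item[(a)] $\|S\|\le\|s\|_\infty+O(R^{-1/2})$;
\item[(b)] $\|U_x^*SU_xu-s_{x/R}u\|_2\lesssim R^{-1/4}\|u\|_{C^1}$ for all $|x|\le R$ and $u\in C^1(\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau(\omega,\omega',y)=\rho\ip{\Gamma(y)\phi_{\omega'}}{\phi_\omega}$, and let $\widehat\tau$ be its Fourier transform in $y$. For $\omega,\omega'\in B_1$, the function $\widehat\tau$ and its derivatives decay rapidly in the last variable. The kernel of $S$ is
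\[
\frac{h^d}R\sum_{x\in h\Z^d}\tau(\omega,\omega',x/R)e^{-2\pi ix\cdot(\omega-\omega')}=R^{d-1}\sum_{\zeta\in h^{-1}\Z^d}\widehat\tau(\omega,\omega',R(\omega-\omega'+\zeta)),
\]
by Poisson summation. Since $|\omega-\omega'|\le2<1/h$, the terms with $\zeta\ne0$ contribute $O(R^{-1})$. So we may replace the kernel by $k(\omega,\omega')=R^{d-1}\widehat\tau(\omega,\omega',R(\omega-\omega'))$.

Errors will be measured against $W(\omega,\omega')=R^{d-1}(1+R|\omega-\omega'|)^{-d}$. We have $\sup_\omega\int W\,d\sigma(\omega')\lesssim1$, and the region $|\omega-\omega'|>R^{-1/2}$ contributes $O(R^{-1/2})$ to this integral.

Fix $\omega_0\in\Sigma$ and the cap $\theta=\Sigma\cap B(\omega_0,R^{-1/2})$. Parametrize $\omega\in\theta$ by the orthogonal projection $\xi$ of $\omega-\omega_0$ onto $\nu(\omega_0)^\perp$. On $\theta$ we have $d\sigma=(1+O(R^{-1/2}))\,d\xi$ and $\omega-\omega'=\xi-\xi'+O(R^{-1/2}|\xi-\xi'|)$. By the mean value theorem, for $\omega,\omega'\in\theta$ and $|y|\le1$,
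\begin{equation}\label{frozen}
e^{2\pi iRy\cdot(\omega-\omega')}k(\omega,\omega')=R^{d-1}e^{2\pi iRy\cdot(\xi-\xi')}\widehat\tau(\omega_0,\omega_0,R(\xi-\xi'))+O(R^{-1/2}W).
\end{equation}
The Fourier slice theorem gives, for every $y\in\R^d$,
\begin{equation}\label{slice}
\int_{\nu(\omega_0)^\perp}e^{2\pi iy\cdot\xi}\,\widehat\tau(\omega_0,\omega_0,\xi)\,d\xi=s(\omega_0,y).
\end{equation}

(a) When $y=0$, the main term in \eqref{frozen} is a convolution kernel on $\nu(\omega_0)^\perp$. By \eqref{slice}, its multiplier is bounded by $\|s\|_\infty$. So by Plancherel's theorem and the Schur test, the compression of $S$ to $L^2(\theta)$ has norm at most $\|s\|_\infty+O(R^{-1/2})$.

Choose real functions $\chi_j$ supported in boundedly overlapping caps of this kind, with $\sum\chi_j^2=1$ and Lipschitz constants $O(R^{1/2})$. Then $\sum\chi_jS\chi_j$ obeys the same norm bound. The kernel of $S-\sum\chi_jS\chi_j$ is
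\[
\tfrac12k(\omega,\omega')\sum_j(\chi_j(\omega)-\chi_j(\omega'))^2=O(R^{-1}W),
\]
which proves (a).

(b) The kernel of $U_x^*SU_x$ is the left side of \eqref{frozen} with $y=x/R$. Suppose that $\omega$ is at distance more than $R^{-1/2}$ from $\partial\Sigma$, and take $\omega_0=\omega$. The projection of $\theta$ then contains the disc of radius $R^{-1/2}/2$ about $0$. So \eqref{frozen} and \eqref{slice} give
\[
U_x^*SU_xu(\omega)=s(\omega,y)u(\omega)+O(R^{-1/2}\|u\|_{C^1}).
\]
The remaining points $\omega$ form a set of measure $O(R^{-1/2})$, on which both terms are $O(\|u\|_\infty)$.
\end{proof}

\begin{lemma}\label{cutoff}
Let $\Gamma\ge0$ be norm continuous on $B_1$ and zero outside $B_1$.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is a smooth compactly supported $\Gamma'\ge\Gamma$ such that $\|s[\Gamma']-s[\Gamma]\|_\infty\le\eta$ and $\limsup_{R\to\infty}\|S[\Gamma']-S[\Gamma]\|\le\eta$.
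\item[(b)] If $R\to\infty$, $x_R\in B_R$ and $x_R/R\to y$, then $U_{x_R}^*S[\Gamma]U_{x_R}\to s[\Gamma]_y$ strongly.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r>0$ be small. Mollify $\Gamma(y/\max(1,|y|))$ with uniform error at most $r$, and add $r$. Multiply by a smooth cutoff with values in $[0,1]$ that equals $1$ on $B_1$ and vanishes outside $B_{1+r}$. The result $\Gamma'$ satisfies
\[
0\le\Gamma'-\Gamma\le2r\one_{B_1}+C\one_{B_{1+r}\setminus B_1}.
\]
A line meets the $2r$-neighborhood of the unit sphere in length $O(\sqrt r)$. So the right side has a smooth compactly supported scalar majorant $\beta$ with $\|s[\beta]\|_\infty\lesssim\sqrt r$. We have $0\le s[\Gamma']-s[\Gamma]\le s[\beta]$ and $0\le S[\Gamma']-S[\Gamma]\le S[\beta]$, so (a) follows from Lemma \ref{symbol}(a).

By Lemma \ref{symbol} and the density of $C^1(\Sigma)$ in $H$, statement (b) holds for $\Gamma'$. Letting $\eta\to0$ gives it for $\Gamma$.
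\end{proof}

\end{document}
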